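# The Price of a Conservative Variance Estimate for Data Fission in Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Data fission (Leiner et al. 2025; see also Tian and Taylor 2018; Rasines and Young 2023) adds noise to the response to select a target, and subtracts the noise to build a confidence interval. The noise has to be calibrated to the error variance, which is overestimated when the mean is not linear in the covariates. Lei (2025, Theorem 2.2) shows that coverage survives overestimation if much more noise is added. For models with at most $s$ of $p$ variables, the noise level grows by a factor of order $\sqrt{s\log p}$, and the selection deteriorates accordingly.

Could a sharper analysis, or an entirely different method, avoid this loss? We show that in the worst case it cannot, and we compute the loss. Let $X\in\mathbb R^{n\times p}$ be fixed, let $H$ be the projection onto its column span $\mathcal V$, and let

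$$Y=\mu+\epsilon,\qquad \mu\in\mathbb R^n,\qquad \epsilon\sim N(0,\sigma^2I_n).\tag{1}$$

The candidate targets are $\eta^T\mu$ for $\eta\in\mathcal T$, where $\mathcal T=-\mathcal T$ is a nonempty compact set of unit vectors in $\mathcal V$. In Lei (2025), each model $M$ comes with a vector $\eta_M$, and $\mathcal T=\{\pm\eta_M/\|\eta_M\|\}$. Fix $\alpha\in(0,1)$ and write $z=z_{1-\alpha/2}$. Given $\tau>0$ and $\hat\sigma$, data fission runs as follows.

Step 1. Draw $Z\sim N(0,I_n)$ and form $f(Y)=Y+\tau\hat\sigma Z$ and $g(Y)=Y-\tau^{-1}\hat\sigma Z$;

Step 2. Pick $\hat\eta\in\mathcal T$ by looking only at $f(Y)$;

Step 3. Report $I=[\hat\eta^Tg(Y)\pm z\hat\sigma\sqrt{1+\tau^{-2}}]$.

More generally, a *procedure* is any measurable map from $Y$ and an independent random seed $\omega$ to a vector $\hat\eta\in\mathcal T$ and an interval $I$. We measure the quality of its selection by the regret

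$$r=\|\mu\|_{\mathcal T}-|\hat\eta^T\mu|,\qquad\text{where}\quad \|y\|_{\mathcal T}=\max_{\eta\in\mathcal T}\eta^Ty .$$

This is the gap between the largest available effect and the selected one. The size of $\mathcal T$ enters through its Gaussian width $w=\mathbb E\|Z\|_{\mathcal T}$. Up to an additive constant, $w$ is the known-variance PoSI constant of Berk et al. (2013); see Bachoc, Blanchard, and Neuvial (2018). If $\sigma$ is known, data fission achieves length $O(\sigma)$ and expected regret $O(\sigma w)$ at the same time. Our goal is to find what is achievable when only a bound $\sigma\le\sigma_+$ is known.

Neufeld et al. (2024) and Hivert et al. (2024) show that a wrong variance makes $f(Y)$ and $g(Y)$ dependent, but they do not rule out other methods. Perry, Panigrahi, and Witten (2026) treat M-estimators with fixed $p$ and a consistent covariance estimate. Zrnic and Jordan (2023) and Bakshi et al. (2026) trade selection quality against interval length for particular randomized rules. Lower bounds on regret are known for rules that are required to be private (Steinke and Ullman 2017) or smooth (Goldberg, Fanti, and Shah 2026), whereas we require only coverage. Regret also conflicts with interval length in bandit problems (arXiv:2612.06557), where the cause is the allocation of samples.

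We prove three results in model (1). First, every procedure that covers for all $\mu$ and all $\sigma\le\sigma_+$ satisfies

$$(\text{worst-case expected length})\times(\text{worst-case expected regret}+\sigma_+)\ \ge\ \tfrac14\sigma_+^2\{(1-\alpha)w-\tfrac12\}_+^2,\tag{2}$$

even if length and regret are evaluated only where the linear model is correct (Theorem 2.1). Bounded length therefore forces regret of order $w^2$ instead of $w$.

Second, (2) is asymptotically attained, with its constant, for every design and every $\mathcal T$, at all lengths much larger than $\sigma_+$ and much smaller than $\sigma_+w$ (Theorem 2.2).

Third, we treat intervals of the classical length $2z\sigma_+$ as $w\to\infty$. We find the sharp threshold for $\tau$, which shows that the order $\sqrt{s\log p}$ in Lei (2025) cannot be lowered (Theorem 2.3). With $\tau$ just above this threshold, the high-probability regret bound of Steps 1–3 can be improved by a factor that is asymptotically at least 2 and at most 4, and both extremes occur (Theorem 2.4).

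All proofs are in Appendix A.

## 2. Main Results

We work under the following assumption.

**Assumption 2.1.** Model (1) holds with $\mu\in\mathbb R^n$ unrestricted and with $\sigma>0$ in a known interval $[\sigma_-,\sigma_+]$, where $0\le\sigma_-<\sigma_+$. We write $\Delta=\sigma_+^2-\sigma_-^2$.

The case $\sigma_-=0$ corresponds to Theorem 2.2 of Lei (2025), where $\sigma_+$ is the limit of $\hat\sigma$. Assuming Gaussian errors and revealing $\sigma_+$ only strengthen a lower bound, since a procedure may ignore $\sigma_+$ and estimate the variance instead.

A procedure is *valid* if $\mathbb P_{\mu,\sigma}(\hat\eta^T\mu\in I)\ge1-\alpha$ for all $(\mu,\sigma)$ in Assumption 2.1. A sequence of procedures is *asymptotically valid* if the infimum of this probability is at least $1-\alpha+o(1)$. In asymptotic statements, everything except $\alpha$ may depend on $n$.

Let $\eta(y)$ be a maximizer of $\eta^Ty$ over $\mathcal T$, chosen as a measurable function of $Hy$. For any vector $U$, the choice $\hat\eta=\eta(\mu+U)$ satisfies $\hat\eta^T(\mu+U)\ge\eta(\mu)^T(\mu+U)$, and hence

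$$r\le\|U\|_{\mathcal T}-\eta(\mu)^TU.\tag{3}$$

Thus Steps 1–3 with $\hat\sigma=\sigma$, $\tau=1$ and $\hat\eta=\eta(f(Y))$ have $\mathbb E[r]\le\sqrt2\sigma w$. This is the known-variance benchmark.

### 2.1. Results for Intervals of General Length

Define

$$L=\sup_{\mu\in\mathcal V}\mathbb E_{\mu,\sigma_+}|I|,\qquad R=\sup_{\mu\in\mathcal V}\mathbb E_{\mu,\sigma_+}[r].$$

Both suprema are over correctly specified linear models in which the variance bound is exact. A lower bound on them shows that the mere possibility of overestimation is costly.

The residuals cannot distinguish noise from an irregular mean. As in the lower bounds of Baraud (2004) for confidence balls, we exploit this by moving variance from the errors to a prior on $\mu$. The law of $Y$ is unchanged, while the posterior of $\hat\eta^T\epsilon$ runs through the marginals of a Brownian bridge. The following form of a classical occupation-time formula shows that a short interval cannot cover most of these marginals.

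**Lemma 2.1.** Let $S>0$ and $a\in\mathbb R$, and let $\beta_v\sim N(av/S,\,v(1-v/S))$ for $0<v<S$. For any interval $J$,

$$\frac{|a|}{S}\int_0^S\mathbb P(\beta_v\in J)\,dv\le|J|.$$

The slope $|a|/S$ will be the selection bias per unit of variance. Accurate selection under a diffuse prior forces this bias to be large, an idea that also drives the fingerprinting bound of Steinke and Ullman (2017). Combining the two facts gives a finite-sample result.

**Theorem 2.1.** Under Assumption 2.1, for any $\ell>0$, every valid procedure with $L\le\ell$ satisfies

$$R\ge\frac{\Delta\{(1-\alpha)w-1/2\}_+^2}{4\ell}-\sigma_+.\tag{4}$$

The theorem applies to sample splitting, non-Gaussian randomization, conditional inference and any other method, as long as it is valid. It also shows how accurately the variance must be known. As $w\to\infty$, the benchmark $L=O(\sigma_+)$ and $R=O(\sigma_+w)$ requires $\Delta/\sigma_+^2=O(1/w)$. For $w\asymp\sqrt p$, this is the $p^{-1/2}$ scale of accuracy that appears in Assumption 2.4 of Lei (2025).

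To attain (4), we randomize the amount of noise. For a suitable distribution of the noise level, the loss of fit and the selection bias obey an exact identity.

**Lemma 2.2.** Fix vectors $Y,Z$ and a number $B>0$. Let $\eta_t=\eta(Y+tZ)$ and $t=t(u)=B\sqrt{1-u^2}/u$, and put

$$a(B)=\int_0^1\big(\|Y\|_{\mathcal T}-\eta_t^TY\big)\,du,\qquad b(B)=\int_0^1\frac{\eta_t^TZ}{t}\,du.$$

Then $a(B)+B^2b(B)=B\|Z\|_{\mathcal T}$.

The right-hand side does not involve $Y$. The identity is a pathwise form of the Ornstein–Uhlenbeck solution to Stein's equation (Barbour 1990). Gaussian smoothing and Stein's equation are used for related purposes in online learning by Abernethy et al. (2014) and Zhang and Ramdas (2026).

**Theorem 2.2.** Under Assumption 2.1, suppose that $\ell/\sigma_+\to\infty$ and $\ell\sigma_+/(\Delta w)\to0$. Then

$$\inf\{R:\text{ valid procedures with }L\le\ell\}=(1+o(1))\frac{(1-\alpha)^2\Delta w^2}{4\ell}.\tag{5}$$

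The value is attained by a version of data fission with a random noise level, whose bounds on expected length and regret hold for all $(\mu,\sigma)$ in Assumption 2.1.

Thus, to first order, the optimal trade-off depends on the design and the candidate targets only through $w$.

**Remark 2.1.** The factor $(1-\alpha)^2$ is gained by reporting a degenerate interval with probability close to $\alpha$. Without this device, the construction has coverage tending to one and regret at most $(1+o(1))\Delta w^2/(4\ell)$. By Theorem 2.1, this is optimal among procedures whose coverage tends to one.

### 2.2. Results for Intervals of Classical Length

When $\tau\to\infty$ and $\hat\sigma=\sigma_+$, the interval in Step 3 has length $(2z+o(1))\sigma_+$, the same as without selection. This is the regime of Theorem 2.2 of Lei (2025).

**Assumption 2.2.** $\sigma_-=0$ and $w\to\infty$.

For $N\sim N(0,1)$, define

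$$\Pi(v,d)=\mathbb P\big(|(1-v)d+\sqrt vN|\le z\big),\qquad d_\alpha=\max\Big\{d\ge0:\inf_{0<v\le1}\Pi(v,d)\ge1-\alpha\Big\}.$$

The function $\Pi(v,d)$ is continuous and nonincreasing in $|d|$. Since $(1-v)z/2+\sqrt vz\le z$, we have $d_\alpha\ge z/2$. Letting $v\to0$ gives $d_\alpha\le z$. Numerically, $d_{0.05}\approx1.51$.

**Theorem 2.3.** Under Assumptions 2.1 and 2.2, run Steps 1–3 with $\hat\sigma=\sigma_+$ and a deterministic $\tau$.

(a) For every selection rule and every $n$, the coverage is at least $(1-\alpha)\mathbb P(\|Z\|_{\mathcal T}\le d_\alpha\tau)$. In particular, every rule is asymptotically valid if $\liminf d_\alpha\tau/w>1$.

(b) If $\liminf d_\alpha\tau/w<1$, the rule $\hat\eta=\eta(f(Y))$ is not asymptotically valid.

The rule in (b) uses $f(Y)$ only through $X^Tf(Y)$, as Lei (2025) requires. For models of size at most $s$, we have $w\le(1+o(1))\sqrt{2s\log p}$. Hence $\tau=0.94\sqrt{s\log p}$ suffices when $\alpha=0.05$, whereas the union bound in Lei (2025) needs about $\sqrt{8s\log p}$.

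The order $\sqrt{s\log p}$ is necessary even for least-squares coefficients. Take orthonormal vectors $e_1,\dots,e_p$ and $2\le s\le\sqrt p$. Put $m=s-1$, $X_1=e_1$, and $X_j=e_1+\sqrt m\,e_j$ for $j\ge2$. In a model $M\ni1$ of size $s$, the coefficient of $X_1$ has

$$\frac{\eta_M}{\|\eta_M\|}=\frac1{\sqrt2}\Big(e_1-\frac1{\sqrt m}\sum_{j\in M\setminus\{1\}}e_j\Big),$$

because this unit vector lies in the span of $X_M$ and is orthogonal to its other columns. Form $m$ disjoint blocks of $\lfloor(p-1)/m\rfloor$ indices from $\{2,\dots,p\}$, and select the smallest $e_j^TZ$ in each. This gives $w\gtrsim\sqrt{s\log p}$. By Theorem 2.1, every valid procedure with length $O(\sigma_+)$ then has $R\gtrsim\sigma_+s\log p$.

We now compare Steps 1–3 with all competitors of the same length. A sequence of procedures *attains* $\kappa>0$ if it is asymptotically valid and, for every $\varepsilon>0$,

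$$\sup_{\mu\in\mathcal V}\mathbb P_{\mu,\sigma_+}\Big(|I|>(2z+\varepsilon)\sigma_+\ \text{ or }\ r>\frac{\kappa\sigma_+w^2}{d_\alpha}\Big)\to0.\tag{6}$$

Let $\kappa^*$ be the infimum of the attainable values. By (3) and Theorem 2.3(a), Steps 1–3 attain every $\kappa>1$: take $\hat\eta=\eta(f(Y))$ and $\tau=\kappa'w/d_\alpha$ with $1<\kappa'<\kappa$.

One can do better by letting the data choose $\tau$. Rescale so that $\sigma_+=1$. Fix $d>0$ and $\rho>1$ with $\rho d<d_\alpha$, and an integer $K\ge1$. For $k=0,\dots,K$, put

$$t_k=\rho^{-k}w/d,\qquad \Psi_k(y)=\mathbb E\|y+t_kZ\|_{\mathcal T}-dt_k^2/2 .$$

We add one step, which is an instance of the exponential mechanism (McSherry and Talwar 2007).

Step 0. Draw $k$ with probability proportional to $\exp\{\Psi_k(Y)/w\}$, and set $\tau=t_k$.

Steps 1–3 then run unchanged, with $\hat\sigma=\sigma_+$ and $\hat\eta=\eta(f(Y))$.

**Theorem 2.4.** Under Assumptions 2.1 and 2.2,

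$$1/4\le\kappa^*\le1/2.$$

Every $\kappa>1/2$ is attained by Steps 0–3 with suitable $(d,\rho,K)$. Neither bound can be improved, as the following examples show.

**Example 1.** Let $X$ have orthonormal columns, and let the targets be the least-squares coefficients in all submodels. Then $\mathcal T=\{\pm X_1,\dots,\pm X_p\}$ and $w^2\sim2\log p$. We prove in Appendix A.6 that $\kappa^*=1/2$, so the optimal regret is $\sigma_+\log p/d_\alpha$ to first order. Steps 1–3 with a deterministic $\tau$ and $\hat\eta=\eta(f(Y))$ attain no $\kappa<1$. They lose a factor of exactly 2.

**Example 2.** Let $X$ have rank $p$, and let $\mathcal T$ be the unit sphere of $\mathcal V$, so that $w^2\sim p$. We prove in Appendix A.7 that $\kappa^*=1/4$, so the optimal regret is $\sigma_+p/(4d_\alpha)$ to first order. Steps 0–3 attain every $\kappa>1/4$ here. The same construction is therefore optimal in both examples.

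**Remark 2.2.** Steps 0–3 use $Y$ only through $X^TY$. For non-Gaussian errors, their guarantees change by at most the total variation distance between $X^T\epsilon$ and its Gaussian counterpart, which Lei (2025) controls. Our lower bounds concern the worst case over $\mu\in\mathcal V$. They do not exclude smaller regret at special means, such as exactly sparse ones.

## Appendix A. Proofs

We use three elementary facts. First, $\|\cdot\|_{\mathcal T}$ is a 1-Lipschitz seminorm, so $\operatorname{var}(\|Z\|_{\mathcal T})\le1$ by the Gaussian Poincaré inequality. Second, the triangle inequality gives

$$r\le\|Y\|_{\mathcal T}-\hat\eta^TY+2\|\epsilon\|_{\mathcal T}.\tag{A.1}$$

Third, let $\eta_t=\eta(Y+tZ)$. Adding the optimality inequalities at $t$ and $t'$ gives $(t'-t)(\eta_{t'}-\eta_t)^TZ\ge0$. Hence $\eta_t^TZ$ is nondecreasing in $t\ge0$, and

$$\xi\le\eta_t^TZ\le W,\qquad\text{where}\quad \xi=\eta(Y)^TZ\sim N(0,1),\quad W=\|Z\|_{\mathcal T}.\tag{A.2}$$

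### A.1. Proofs of Lemma 2.1 and Theorem 2.1

*Proof of Lemma 2.1.* Let $\varphi_v$ be the $N(0,v)$ density. The density of $\beta_v$ at $x$ is $\varphi_v(x)\varphi_{S-v}(a-x)/\varphi_S(a)$. With $m=|x|+|a-x|\ge|a|$,

$$\int_0^S\varphi_v(x)\varphi_{S-v}(a-x)\,dv=\int_m^\infty\varphi_S(y)\,dy.$$

Indeed, $v\mapsto\varphi_v(x)$ has Laplace transform $e^{-|x|\sqrt{2\lambda}}/\sqrt{2\lambda}$. Both sides are therefore continuous functions of $S$ with Laplace transform $e^{-m\sqrt{2\lambda}}/(2\lambda)$.

For $a\ne0$, Mills' inequality bounds the right-hand side by $S\varphi_S(a)/|a|$. Divide by $\varphi_S(a)$ and integrate over $x\in J$. The case $a=0$ is trivial. ∎

*Proof of Theorem 2.1.* Fix $A>0$ and let $S=A^2+\sigma_+^2$. For $v\in(\sigma_-^2,\sigma_+^2]$, let $\mathbb P_v$ be the joint law in which

$$\mu\sim N\big(0,\ A^2H+(\sigma_+^2-v)I_n\big),\qquad\sigma^2=v.\tag{A.3}$$

For every $v$, we have $Y\sim N(0,A^2H+\sigma_+^2I_n)$. Thus the law of $(Y,\omega,\hat\eta,I)$ does not depend on $v$. Put $D=\hat\eta^TY/S$. Since $\hat\eta$ is a unit vector in $\mathcal V$, Gaussian conditioning gives

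$$\hat\eta^T\epsilon\mid Y,\omega\ \sim\ N\big(vD,\ v(1-v/S)\big)\quad\text{under }\mathbb P_v.\tag{A.4}$$

Define

$$c=\frac1\Delta\int_{\sigma_-^2}^{\sigma_+^2}\mathbb P_v(\hat\eta^T\mu\in I\mid Y,\omega)\,dv\in[0,1].$$

Validity implies $\mathbb E[c]\ge1-\alpha$. Lemma 2.1, with $a=\hat\eta^TY$ and $J=\hat\eta^TY-I$, gives $\Delta c|D|\le|I|$. The prior for $v=\sigma_+^2$ is supported on $\mathcal V$, so $\mathbb E|I|\le\ell$. Therefore

$$\mathbb E[c|D|]\le\ell/\Delta.\tag{A.5}$$

Next, $\sqrt S|D|\le W'$, where $W'=\|Y\|_{\mathcal T}/\sqrt S$ has the law of $\|Z\|_{\mathcal T}$. Since $\operatorname{var}(c)\le1/4$ and $\operatorname{var}(W')\le1$,

$$\mathbb E[(1-c)|D|]\le\frac{\alpha w+\operatorname{cov}(1-c,W')}{\sqrt S}\le\frac{\alpha w+1/2}{A}.\tag{A.6}$$

Now take $v=\sigma_+^2$. Then $\mathbb E\|\mu\|_{\mathcal T}=Aw$. By (A.4), $\hat\eta^T\mu$ has conditional mean $A^2D$ and conditional variance at most $\sigma_+^2$. Using (A.5) and (A.6),

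$$R\ge Aw-A^2\mathbb E|D|-\sigma_+\ge A\{(1-\alpha)w-1/2\}-A^2\ell/\Delta-\sigma_+.$$

The supremum over $A>0$ gives (4). ∎

### A.2. Proofs of Lemma 2.2 and Theorem 2.2

*Proof of Lemma 2.2.* The function $\Gamma(u)=\|uY+B\sqrt{1-u^2}Z\|_{\mathcal T}$ is absolutely continuous on $[0,1]$. For $u\in(0,1)$, the maximum defining $\Gamma(u)$ is attained at $\eta_{t(u)}$. So the smooth function $u'\mapsto\eta_{t(u)}^T(u'Y+B\sqrt{1-u'^2}Z)$ touches $\Gamma$ from below at $u$. Wherever $\Gamma$ is differentiable, it follows that

$$\Gamma'(u)=\eta_t^TY-B^2\eta_t^TZ/t.$$

Integrate, using $\Gamma(1)=\|Y\|_{\mathcal T}$ and $\Gamma(0)=B\|Z\|_{\mathcal T}$. ∎

*Proof of Theorem 2.2.* The assumptions imply $w\to\infty$ and $\sigma_+w=o(\Delta w^2/\ell)$. The lower bound in (5) then follows from Theorem 2.1.

*Construction.* Fix $\gamma\in(0,1)$ and set

$$d=\frac{(1-\gamma)\ell}{(1-\alpha)\Delta},\quad q=\sqrt{\ell/\sigma_+},\quad K=\lceil q\rceil,\quad\rho=4^{1/K},\quad\delta=(K+1)e^{-q^2/2}.$$

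Then $\rho\to1$, $\delta\to0$, $q\sigma_+=o(\ell)$ and $d\sigma_+/w\to0$. Let $B_k=\rho^kw/(4d)$ for $k=0,\dots,K$, so that $B_K=w/d$.

Draw $Z$. Let $B$ be the smallest $B_k$ with $b(B_k)\le d$, or $B_K$ if there is none. Draw an independent $u\sim\mathrm{Unif}(0,1)$ and set $t=B\sqrt{1-u^2}/u$. Select $\eta_t$, and let $I$ consist of all points within distance $q\sigma_+(1+\sigma_+/t)$ of the segment

$$\{\eta_t^T(Y-vZ/t):\ \sigma_-^2\le v\le\sigma_+^2\}.$$

*Coverage.* Suppose first that $B$ is replaced by a fixed $B_k$, so that $t$ is independent of $(Y,Z)$. Given $t$, the vectors $\epsilon-\sigma^2Z/t$ and $Y+tZ$ are independent. Hence $\eta_t^T(Y-\sigma^2Z/t)-\eta_t^T\mu$ is $N(0,\sigma^2+\sigma^4/t^2)$, and the interval misses with probability at most $e^{-q^2/2}$. By a union bound over $k$, the actual interval misses with probability at most $\delta$.

*Length.* Since $a(B_K)\ge0$, Lemma 2.2 gives $b(B_K)\le dW/w$. Thus $b(B)\le d\max(1,W/w)$, and $\mathbb E[b(B)]\le d(1+1/w)$. By (A.2), $|\eta_t^TZ|\le\eta_t^TZ+2|\xi|$. Also, $\int_0^1t^{-1}du=1/B\le4d/w$. Together these give

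$$\mathbb E|I|\le\Delta d(1+9/w)+2q\sigma_+(1+4d\sigma_+/w)=(1+o(1))\Delta d.$$

*Regret.* Suppose that $B=B_k$ with $k\ge1$. Then $b(B_{k-1})>d$. The function

$$B\,b(B)=\int_0^1\eta_t^TZ\,\frac{u}{\sqrt{1-u^2}}\,du$$

is nondecreasing in $B$, because $\eta_t^TZ$ is nondecreasing in $t$. Hence $b(B)\ge d/\rho$, and Lemma 2.2 yields

$$a(B)\le BW-B^2d/\rho\le\rho W^2/(4d).$$

If $B=B_0$, then $b(B)\ge\xi/B_0$ by (A.2), so $a(B)\le w(W+|\xi|)/(4d)$. In both cases, $a(B)\le\rho(w+|W-w|+|\xi|)^2/(4d)$. By Minkowski's inequality,

$$\mathbb E\big[\|Y\|_{\mathcal T}-\eta_t^TY\big]=\mathbb E[a(B)]\le\rho(w+2)^2/(4d).$$

*Conclusion.* For large $n$, we have $\delta<\alpha$. Use the construction above with probability $1-\alpha+\delta$. Otherwise, select $\eta(Y)$ and report a single point. The resulting procedure is valid, and its expected length is at most $(1-\gamma+o(1))\ell\le\ell$. By (A.1),

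$$\mathbb E[r]\le(1-\alpha+\delta)\frac{\rho(w+2)^2}{4d}+2\sigma_+w=\frac{1+o(1)}{1-\gamma}\cdot\frac{(1-\alpha)^2\Delta w^2}{4\ell}.$$

None of these bounds depends on $(\mu,\sigma)$. Let $\gamma\to0$ sufficiently slowly. For Remark 2.1, omit the last randomization and take $d=(1-\gamma)\ell/\Delta$. ∎

### A.3. Proof of Theorem 2.3

From now on we rescale so that $\sigma_+=1$, and write $v=\sigma^2\in(0,1]$. Let $U=\epsilon+\tau Z$ and $V=\epsilon-vZ/\tau$. These vectors are independent, $f(Y)=\mu+U$, and

$$g(Y)-\mu=-\frac{1-v}{\tau^2+v}\,U+\frac{\tau^2+1}{\tau^2+v}\,V.$$

Define

$$v_\tau=\frac{v(1+\tau^2)}{v+\tau^2},\qquad D_\tau=\frac{\hat\eta^TU}{\tau\sqrt{1+\tau^2}}.$$

Given $(U,\hat\eta)$, the standardized error $\hat\eta^T(g(Y)-\mu)/\sqrt{1+\tau^{-2}}$ is then $N(-(1-v_\tau)D_\tau,\ v_\tau)$. Consequently,

$$\mathbb P(\hat\eta^T\mu\in I)=\mathbb E[\Pi(v_\tau,D_\tau)]\ge(1-\alpha)\,\mathbb P(|D_\tau|\le d_\alpha).\tag{A.7}$$

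Let $W'=\|U\|_{\mathcal T}/\sqrt{v+\tau^2}$, which has the law of $\|Z\|_{\mathcal T}$. Every rule has $|D_\tau|\le W'/\tau$. Since $W'=w+O_{\mathbb P}(1)$, this proves (a).

For (b), take any $\mu$ with $H\mu=0$. Then $\hat\eta^TU=\|U\|_{\mathcal T}$, so $D_\tau\ge W'/\sqrt{1+\tau^2}$. Along a subsequence, there is a constant $d>d_\alpha$ such that $\mathbb P(D_\tau\ge d)\to1$, uniformly in $v$. Choose $v_0$ with $\Pi(v_0,d)<1-\alpha$. The map $v\mapsto v_\tau$ sends $(0,1]$ onto itself, so we may choose $v$ with $v_\tau=v_0$. By the equality in (A.7), the coverage along the subsequence is at most $\Pi(v_0,d)+o(1)$. ∎

### A.4. Proof of the Lower Bound in Theorem 2.4

**Lemma A.1.** Consider a sequence of procedures. For each $v\in(0,1]$, let $\mathbb P_v$ be a joint law in which $\sigma^2=v$ and $\mu$ is drawn from a prior. Suppose that the law of $Y$ does not depend on $v$, and that the following hold for some function $D$ of $(Y,\omega)$ and some constant $d>d_\alpha$.

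(i) $\mathbb P(|I|>2z+\varepsilon)\to0$ for every $\varepsilon>0$.

(ii) For each fixed $v$, the total variation distance between $N(vD,v)$ and the $\mathbb P_v$-law of $\hat\eta^T\epsilon$ given $(Y,\omega)$ tends to zero in probability.

(iii) $\mathbb P(|D|\ge d)\to1$.

Then the sequence is not asymptotically valid.

*Proof.* Suppose it is. Let $x$ be $\hat\eta^TY$ minus the midpoint of $I$, with $x=0$ if $I$ is empty or unbounded. By (i) and (ii), for each fixed $v$,

$$1-\alpha\le\mathbb P\big(|vD-x+\sqrt vN|\le z\big)+o(1),\tag{A.8}$$

where $N\sim N(0,1)$ is independent of $(D,x)$.

The function $y\mapsto\mathbb P(|y+N|\le z)$ equals $1-\alpha$ at zero and is strictly decreasing in $|y|$. So (A.8) with $v=1$ forces $x-D\to0$ in probability. For any fixed $v$, the right-hand side of (A.8) is therefore $\mathbb E[\Pi(v,D)]+o(1)$. By (iii), this is at most $\Pi(v,d)+o(1)$. Thus $\Pi(v,d)\ge1-\alpha$ for all $v$, which contradicts $d>d_\alpha$. ∎

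Suppose that some $\kappa<1/4$ is attained. Use the priors (A.3) with $A=2\kappa w/d_\alpha$, and let $D=\hat\eta^TY/S$. Condition (i) follows from (6), because $\mu\in\mathcal V$ under $\mathbb P_1$. Condition (ii) follows from (A.4), because $S\to\infty$.

Under $\mathbb P_1$, we have $\|\mu\|_{\mathcal T}=Aw+O_{\mathbb P}(A)$ and $\hat\eta^T\mu=A^2D+O_{\mathbb P}(1)$. By (6),

$$|D|\ge\frac{Aw-\kappa w^2/d_\alpha}{A^2}-o_{\mathbb P}(1)=\frac{d_\alpha}{4\kappa}-o_{\mathbb P}(1).$$

This gives (iii), and Lemma A.1 yields a contradiction. ∎

### A.5. Proof of the Upper Bound in Theorem 2.4

The constants $(d,\rho,K)$ are fixed, so every $t_k$ is of order $w$. In particular, $|I|\to2z$. All stochastic orders below are uniform in $(\mu,\sigma)$.

*Decoupling.* Let $\bar\Psi_k=\mathbb E[\Psi_k(Y)]$ and $Q=\max_k|\Psi_k(Y)-\bar\Psi_k|$. Each $\Psi_k$ is 1-Lipschitz, so $\mathbb E[Q]\le\sqrt{K+1}$. Let $\bar\pi$ be the distribution with weights proportional to $\exp(\bar\Psi_k/w)$. The probabilities in Step 0 are at least $e^{-2Q/w}\bar\pi_k$, so they are within $2Q/w$ of $\bar\pi$ in total variation.

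A maximal coupling given $Y$ produces an index $k^*\sim\bar\pi$ that is independent of $(Y,Z)$. It differs from the index in Step 0 with probability at most $2\sqrt{K+1}/w\to0$. It therefore suffices to analyze Steps 1–3 with $\tau=t:=t_{k^*}$.

*An approximate first-order condition.* Let $m(t')=\|Y+t'Z\|_{\mathcal T}$ and $\zeta=\hat\eta^TZ$. Since $\operatorname{var}(m(t_k))\le1+t_k^2$, we have $m(t_k)-dt_k^2/2=\bar\Psi_k+O_{\mathbb P}(w)$. Also, $\mathbb P(\bar\Psi_{k^*}\le\max_k\bar\Psi_k-xw)\le Ke^{-x}$ for $x>0$. Hence, simultaneously for all $k$,

$$(t_k-t)\zeta\le m(t_k)-m(t)\le d(t_k^2-t^2)/2+O_{\mathbb P}(w).\tag{A.9}$$

The first inequality holds because $m(t)=\hat\eta^T(Y+tZ)$ and $m(t_k)\ge\hat\eta^T(Y+t_kZ)$.

*Coverage.* If $k^*>0$, take $t_k=\rho t$ in (A.9) to obtain $\zeta\le\rho dt+O_{\mathbb P}(1)$. If $k^*=0$, the same bound holds because $\zeta\le W=dt_0+O_{\mathbb P}(1)$. By (A.2), $\zeta\ge\xi$. Thus

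$$|D_t|\le\frac{\|\epsilon\|_{\mathcal T}}{t^2}+\frac{|\zeta|}{t}\le\rho d+o_{\mathbb P}(1).$$

Since $\rho d<d_\alpha$, applying (A.7) conditionally on $k^*$ proves asymptotic validity.

*Regret.* We have $m(t_K)\ge m(0)+t_K\xi$. Combining this with (A.9) for $k=K$,

$$\begin{aligned}\|Y\|_{\mathcal T}-\hat\eta^TY&=m(0)-m(t)+t\zeta\\&\le t\zeta-dt^2/2+dt_K^2/2+O_{\mathbb P}(w)\\&\le\frac{W^2+\rho^{-2K}w^2}{2d}+O_{\mathbb P}(w).\end{aligned}$$

By (A.1), $r\le(1+\rho^{-2K})w^2/(2d)+O_{\mathbb P}(w)$. Given $\kappa>1/2$, choose $d$ close to $d_\alpha$, then $\rho\in(1,d_\alpha/d)$, and then $K$ large. This gives (6). ∎

### A.6. Proof for Example 1

Suppose that some $\kappa<1/2$ is attained, and fix $d$ with $d_\alpha<d<d_\alpha/(2\kappa)$. Let $\theta_1,\dots,\theta_p$ be iid with density $(d/2)e^{-d|x|}$. Under $\mathbb P_v$, set $\sigma^2=v$ and

$$\mu=X\theta+\sqrt{1-v}\,G',$$

where $G'\sim N(0,I_n)$ is independent of everything else. Then $Y=X\theta+G$, with $G=\sqrt{1-v}\,G'+\epsilon\sim N(0,I_n)$. The law of $Y$ does not depend on $v$, and (6) gives condition (i) of Lemma A.1.

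Under $\mathbb P_1$, we have $\|\mu\|_{\mathcal T}=\max_j|\theta_j|=d^{-1}\log p+O_{\mathbb P}(1)$ and $\|\epsilon\|_{\mathcal T}=O_{\mathbb P}(\sqrt{\log p})$. By (6) and $w^2\sim2\log p$,

$$|\hat\eta^TY|\ge\big(d^{-1}-2\kappa/d_\alpha-o_{\mathbb P}(1)\big)\log p.$$

So $|\hat\eta^TY|\to\infty$ in probability.

Given $(Y,\omega)$ with $\hat\eta^TY=y$, the density of $\hat\eta^TG$ at $x$ is proportional to $\varphi_1(x)e^{-d|y-x|}$, and hence to $\varphi_1(x)e^{d\min(x,\,2y-x)}$. As $y\to\infty$, the latter function increases to $\varphi_1(x)e^{dx}$. The conditional law therefore converges in total variation to $N(d,1)$. By symmetry, it converges to $N(-d,1)$ as $y\to-\infty$.

Given $(\theta,G,\omega)$, we have $\epsilon\sim N(vG,v(1-v)I_n)$. It follows that conditions (ii) and (iii) hold with $D=d\,\mathrm{sign}(\hat\eta^TY)$. Lemma A.1 gives a contradiction, so $\kappa^*=1/2$.

Now consider Steps 1–3 with a deterministic $\tau$ and $\hat\eta=\eta(f(Y))$. By Theorem 2.3(b), asymptotic validity requires $\liminf d_\alpha\tau/w\ge1$. Given $\kappa<1$, choose $\kappa'\in(\kappa,1)$ and $\mu=(\kappa'w^2/d_\alpha)X_1$. Then

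$$|X_1^Tf(Y)|\le(\kappa'+o_{\mathbb P}(1))\tau w,\qquad\max_{j\ge2}|X_j^Tf(Y)|=(1+o_{\mathbb P}(1))\tau w.$$

With probability tending to one, $\hat\eta\ne\pm X_1$ and $r=\kappa'w^2/d_\alpha$. Thus $\kappa$ is not attained. ∎

### A.7. Proof for Example 2

We continue with the notation of Appendix A.5, and write $y=\|HY\|$ and $m=m(t)$. Here $W=\|HZ\|$ and $\hat\eta=H(Y+tZ)/m$, so

$$m^2=(y+t\xi)^2+t^2(W^2-\xi^2),\qquad\zeta=\frac{y\xi+tW^2}{m},\qquad\hat\eta^TY=\frac{y^2+ty\xi}{m}.$$

The first identity gives $m\ge(1-o_{\mathbb P}(1))tw$ and $y\le m+t|\xi|$. Hence $y/m\le1+o_{\mathbb P}(1)$.

If $k^*<K$, take $t_k=t/\rho$ in (A.9) to obtain $\zeta\ge dt/\rho-O_{\mathbb P}(1)$. The second identity then gives $m\le(\rho+o_{\mathbb P}(1))w^2/d$. By the third identity and $y-y^2/m\le m/4$,

$$\|Y\|_{\mathcal T}-\hat\eta^TY\le m/4+O_{\mathbb P}(w)\le(\rho+o_{\mathbb P}(1))\frac{w^2}{4d}.$$

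If $k^*=K$, then

$$\|Y\|_{\mathcal T}-\hat\eta^TY=m(0)-m(t_K)+t_K\zeta\le t_K(W-\xi)=\rho^{-K}w^2/d+O_{\mathbb P}(w).$$

Choose $K$ with $\rho^{-K}\le1/4$. By (A.1), $r\le(\rho+o_{\mathbb P}(1))w^2/(4d)$ in both cases. Taking $d$ close to $d_\alpha$ and $\rho\in(1,d_\alpha/d)$ attains any $\kappa>1/4$. Together with Appendix A.4, this gives $\kappa^*=1/4$. ∎
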